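# A quantile-copula approach to regression with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many moments are needed to estimate a conditional expectation at the usual nonparametric rate when the copula density is smooth. With $d$ covariates and smoothness $\beta$, the answer is exactly $(2\beta+d)/(\beta+d)$, that is $5/3$ for one covariate and two derivatives. More generally, we determine the minimax error up to constants for every integrable response. It is attained by a kernel estimator on the ranks of the covariates, in which the bandwidth of each observation grows with its response. We also show that no single estimate of the conditional density delivers these rates by integration: for that method, the critical number of moments is two.

## 1. Introduction

### 1.1 Motivation

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. For real $X$ and $Y$, Faugeras [8] estimates the conditional density through the formula
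$$f(y|x)=g(y)\,c(F(x),G(y)),$$
where $F,G$ are the marginal distribution functions, $g=G'$, and $c$ is the copula density. One of his motivations is that conditional moments can then be obtained by integration. His hypotheses make $c$ smooth, but impose no moment on $Y$. This raises two questions about $m_\phi=E(\phi(Y)\mid X=x)$.

1. How much integrability of $\phi(Y)$ is needed to estimate $m_\phi$ at the usual rate?
2. Is anything lost by first estimating the conditional density and then integrating $\phi$?

We treat $X\in\mathbb R^d$ and smoothness $\beta>0$, and we write
$$r=\frac{\beta}{2\beta+d},\qquad p=\frac1{1-r}=\frac{2\beta+d}{\beta+d}\in(1,2).$$
The usual rate is $n^{-r}$ (Stone [18]). For a moment order $s\in(1,2]$ we set $\theta=1-1/s$.

### 1.2 Estimation by local averaging

The classical theory of local averages assumes a finite variance; see Stute [19] for the version based on the ranks of $X$. Schmidt-Hieber and Zamolodtchikov [17] obtain the rate $n^{-r}$ for the whole conditional law, in Wasserstein distance, with more than two moments. Noh, El Ghouch and Bouezmarni [14] compute the regression function from a parametric copula.

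With infinite variance, local averages slow down (Peng and Yao [15]). If only $s$ moments are available, balancing a bias $h^\beta$ against a fluctuation $(nh^d)^{-\theta}$ gives
$$n^{-\beta\theta/(\beta+d\theta)}.\tag{1}$$

### 1.3 Estimation by robust techniques

Robust methods improve the dependence on the confidence level, but the critical moment remains the second. The optimal rate with $s$ moments is $n^{-\theta}$ for a mean (Devroye et al. [6]) and for linear regression (Sun, Zhou and Fan [20]). For heavy-tailed regression over general function classes, see Han and Wellner [9] and Li and Neykov [10]. When only the regression function is assumed smooth, (1) cannot be improved; we recall why in Section 4.4.

Moments can be avoided in location and location-scale models (Brown, Cai and Zhou [3], Zhao and Yang [22]). There, the target can be read from the centre of the conditional law. In our setting the tails vary with $x$ and have to be estimated.

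### 1.4 A response-dependent bandwidth

When the copula is smooth, the barrier at two moments disappears. We prove the following.

- The rate $n^{-r}$ is attainable if and only if $E|\phi(Y)|^p<\infty$. This follows from a formula for the minimax error, valid for every margin.
- With $s$ moments, (1) improves to $n^{-\min(r,\theta)}$. For $s\le p$, this is the rate of the unconditional mean.
- An estimate of the conditional law that is built without knowing $\phi$ loses a power of $n$ for some $\phi$, whenever $s<2$.
- At $s=p$, averages of the responses whose weights depend on them only through their ranks lose exactly the factor $(\ln n)^{r(1-2r)}$.

To our knowledge these results are new. Section 2 defines the estimator and Section 3 proves its optimality. Section 4 gives the lower bounds for competing methods. The lemmas are collected in Section 5.

## 2. Presentation of the estimator

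### 2.1 The copula representation

All marginal distribution functions are assumed continuous. Let $F(x)=(F_1(x_1),\dots,F_d(x_d))$, and let $F_n$ be its empirical version. Put $U=F(X)$, $V=G(Y)$ and $u_0=F(x)$, and let $c$ be the density of $(U,V)$. Then
$$m_\phi=\frac{E[\phi(Y)\,c(u_0,V)]}{w_0},\qquad w_0=\int_0^1c(u_0,v)\,dv.\tag{2}$$
For $d=1$ we have $w_0=1$.

Since $V$ is uniform, $c(\cdot,v)$ is the conditional density of $U$ given $V=v$. Given the responses, the $U_i$ are therefore independent with smooth densities. Each $c(u_0,V_i)$ can be estimated by a single kernel, whose bandwidth may be any function of the responses.

### 2.2 The choice of the bandwidths

Suppose that a centred response $Z$ receives the bandwidth $h(Z)$. The bias is then of order $E|Z|h(Z)^\beta$, and the variance is of order $n^{-1}EZ^2h(Z)^{-d}$. For $h(z)\propto|z|^{1/(\beta+d)}$, both expectations are multiples of $E|Z|^p$, because
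$$1+\frac{\beta}{\beta+d}=2-\frac d{\beta+d}=p.\tag{3}$$
For $d=1$ and $\beta=2$, the bandwidth grows like the cube root of the response.

### 2.3 Construction of the estimator

Let $\ell=\lceil\beta\rceil-1$. Let $K$ be a Lipschitz kernel supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\ell$. Write $K_h=h^{-d}K(\cdot/h)$. The constants $\eta$ and $L$ are those of Section 3.1. An integer $1\le k\le n/8$ sets the confidence level, and we put
$$\varepsilon=k/n,\qquad a=\tfrac\eta2\,\varepsilon^{1/(2\beta+d)}.$$

Let $\xi_i=\phi(Y_i)$, with order statistics $\xi_{(j)}$ and median $\hat\mu=\xi_{(\lceil n/2\rceil)}$. Project $\xi_i$ onto the interval $[\xi_{(4k)},\xi_{(n+1-4k)}]$, subtract $\hat\mu$, and call the result $Z_i$. With $0/0=0$, set
$$S=\Big(\frac1n\sum_i|Z_i|^p\Big)^{1/p},\qquad h_i=a\max\Big(1,\frac{|Z_i|}S\Big)^{1/(\beta+d)}.$$
The maximum of $|Z_i|$ is attained at least $4k$ times. Hence $|Z_i|\le\varepsilon^{-1/p}S$ and $a\le h_i\le\eta/2$.

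With $D_i=F_n(X_i)-F_n(x)$, the estimator is
$$\hat m_\phi=\hat\mu+\frac1{n\hat w}\sum_{i=1}^nZ_i\,K_{h_i}(D_i).\tag{4}$$
Here $\hat w=1$ if $d=1$, and $\hat w=\max\{1/L,\ n^{-1}\sum_iK_a(D_i)\}$ otherwise. No knowledge of the margins or of their moments is used.

**Remark 1.** Bandwidths attached to the observations are classical in density estimation (Abramson [1]). In image synthesis, Rushmeier and Ward [16] spread large Monte Carlo values over wider kernels, which is the idea behind (4). Clipping at order statistics to obtain exponential confidence is the device of Lugosi and Mendelson [11].

## 3. Minimax results

### 3.1 Notations and assumptions

On $\mathbb R^d$, $|\cdot|$ is the maximum norm. The Hölder norm $\|f\|_{C^\beta}$ is the largest supremum norm of a derivative of order at most $\ell$, plus the largest $(\beta-\ell)$-Hölder seminorm of a derivative of order $\ell$.

Fix $L\ge2$ and $\eta>0$ such that $I=\{u:|u-u_0|\le\eta\}\subset(0,1)^d$. We consider two classes of copula densities.

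- $\mathcal C$ consists of those with $w_0\ge1/L$ and $\|c(\cdot,v)\|_{C^\beta(I)}\le L$ for every $v$.
- $\mathcal C^*\subset\mathcal C$ consists of those that also satisfy $\|c\|_{C^\beta([0,1]^{d+1})}\le L$.

For $d=1$ and $\beta=2$, the class $\mathcal C^*$ corresponds to the hypothesis of [8]. The class $\mathcal C$ asks for no regularity in $v$ and allows poles at the corners. For any $\beta$, each nondegenerate bivariate Gaussian or Student copula belongs to $\mathcal C$ for some $L$. Indeed, on the elliptical scale its conditional laws form a smooth location-scale family with scale bounded below.

Let $\phi(Y)$ be integrable and not almost surely constant, and let $\mu$ be a median of it. Write $\|\phi\|_s=(E|\phi(Y)|^s)^{1/s}$ and $\Phi(z)=\min(|z|,|z|^p)$. Define $T=T(\varepsilon)$ and $\rho(\varepsilon)$ by
$$E\,\Phi\Big(\frac{\phi(Y)-\mu}{T}\Big)=\varepsilon,\qquad \rho(\varepsilon)=\varepsilon\,T(\varepsilon).\tag{5}$$
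The solution $T$ is unique, decreases with $\varepsilon$, and tends to infinity as $\varepsilon\downarrow0$. By monotone convergence,
$$\varepsilon^{-r}\rho(\varepsilon)=\Big(E\min\big\{|\phi(Y)-\mu|^p,\ T^{p-1}|\phi(Y)-\mu|\big\}\Big)^{1/p}\ \uparrow\ \|\phi-\mu\|_p\quad(\varepsilon\downarrow0).\tag{6}$$
We have $\Phi(z)\le|z|^s$ for $1\le s\le p$, and $\|\phi-\mu\|_s\le3\|\phi\|_s$. Together with (6), this gives
$$\rho(\varepsilon)\le3\|\phi\|_s\,\varepsilon^{\min(r,\theta)},\qquad1<s\le2.\tag{7}$$

We measure errors by their quantiles, as in [12]. Throughout, $0<\delta\le1/10$. For a class $\mathcal D$, let $R_n(\phi,\mathcal D)$ be the infimum of the $R$ for which some estimator $\tilde m$, allowed to depend on $F$, $G$ and $\phi$, satisfies
$$\sup_{c\in\mathcal D}P_c(|\tilde m-m_\phi|>R)\le\delta.$$

The positive constants $C,\kappa,\varepsilon_0$ depend only on $\beta,d,L,\eta,K$, and $C,\kappa$ may change from line to line. For the lower bounds we fix a $C^\infty$ function $\zeta$ supported in $[-1,1]^d$, with $|\zeta|\le1$, $\zeta(0)=1$ and $\int\zeta=0$.

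### 3.2 A deviation bound

**Theorem 3.1.** *Let $k/n\le\varepsilon_0$. For all margins, all $\phi$ as above and all $c\in\mathcal C$,*
$$P\big(|\hat m_\phi-m_\phi|>C\rho(k/n)\big)\le40d\,e^{-k}.$$

**Proof.** Put $y_i=\max(1,|Z_i|/S)$, so that $n^{-1}\sum y_i^p\le2$ and $y_i^{p-1}\le\varepsilon^{-r}$. By (3),
$$|Z_i|h_i^\beta\le Sa^\beta y_i^p,\qquad Z_i^2h_i^{-d}\le S^2a^{-d}y_i^p,\qquad |Z_i|h_i^{-d}\le Sa^{-d}\varepsilon^{-r}.$$
Also $a^\beta\asymp\varepsilon^r$ and $\varepsilon a^{-d}\asymp\varepsilon^{2r}$. Let $M=n^{-1}\sum Z_ic(u_0,V_i)$. Lemma 5.2, applied to $(Z_i,h_i)$ and then to $(1,a)$, gives
$$\Big|\frac1n\sum_iZ_iK_{h_i}(D_i)-M\Big|\le CS\varepsilon^r,\qquad|\hat w-w_0|\le C\varepsilon^r.$$
Since $|M|\le LS$ and $\hat w,w_0\ge1/L$, it follows that
$$|\hat m_\phi-\hat\mu-M/w_0|\le CS\varepsilon^r.$$
By Lemma 5.3, both $S\varepsilon^r$ and $|\hat\mu+M/w_0-m_\phi|$ are at most $C\rho(\varepsilon)$. The exceptional events have total probability at most $(34d+5)e^{-k}$. ∎

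### 3.3 Optimality for every margin

**Theorem 3.2.** *For all margins and all $\phi$ as above, if $\ln(1/\delta)\le\kappa n$, then*
$$\kappa\,\rho\Big(\frac{\ln(1/\delta)}n\Big)\le R_n(\phi,\mathcal C)\le C\,\rho\Big(\frac{\ln(1/\delta)}n\Big).$$

**Proof.** For the upper bound, take $k=\lceil\ln(40d/\delta)\rceil$ in Theorem 3.1. Then use $\rho(\lambda\varepsilon)\le\lambda\rho(\varepsilon)$ for $\lambda\ge1$.

For the lower bound, put $\varepsilon=\ln(1/\delta)/n$. By the Bretagnolle–Huber inequality [21, Lemma 2.6], every test between two laws at Kullback divergence $J$ has an error probability of at least $e^{-J}/4$. This exceeds $\delta$ when $J\le\frac13\ln(1/\delta)$. The divergence between samples from $c$ and from the independence copula is at most $n\int(c-1)^2$. Hence, if $1$ and $c$ belong to $\mathcal D$,
$$\int(c-1)^2\le\varepsilon/3\quad\Longrightarrow\quad R_n(\phi,\mathcal D)\ge\tfrac12|m_\phi(c)-m_\phi(1)|.\tag{8}$$

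Let $q=\phi\circ G^{-1}-\mu$. Changing the signs of $\phi$ and $\mu$ if necessary, we may assume that $\int_0^1\Phi(q_+/T)\ge\varepsilon/2$. The set $A=\{q\le0\}$ has measure $|A|\ge1/2$. For a function $\tau:[0,1]\to[0,1]$ vanishing on $A$, define
$$\psi_0(u,v)=\tau(v)^{p-1}\,\zeta\Big(\frac{u-u_0}{\eta\,\tau(v)^{1/(\beta+d)}}\Big),\qquad \psi(u,v)=\psi_0(u,v)-\frac{1_A(v)}{|A|}\int_0^1\psi_0(u,v')\,dv',$$
with $\psi_0=0$ where $\tau=0$.

The function $\psi$ integrates to zero in $u$ and in $v$. Recall that $p-1=\beta/(\beta+d)$, and that $\|h^\beta\zeta(\cdot/h)\|_{C^\beta}\le C$ for $h\le1$. On $A$, both $q$ and $\psi(u_0,\cdot)$ are nonpositive. Therefore
$$\sup_v\|\psi(\cdot,v)\|_{C^\beta}\le C,\qquad\int\psi^2\le C\int\tau^p,\qquad\int q(v)\psi(u_0,v)\,dv\ge\int q\,\tau^{p-1}.\tag{9}$$

Choose $\tau=\min(1,q_+/T)$. Then $\int\tau^p\le\varepsilon$, and
$$\int q\,\tau^{p-1}=T\int\Phi(q_+/T)\ge\rho(\varepsilon)/2.$$
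For small $\kappa$, the function $c=1+\kappa\psi$ is a copula density in $\mathcal C$ with $w_0=1$, and it satisfies the hypothesis of (8). The lower bound follows. ∎

**Remark 2.** With known margins, the reduction to two points is in line with the general theory of Donoho and Liu [7]. Theorems 3.1 and 3.2 evaluate the resulting modulus, and attain it with unknown margins. Dang et al. [4] give distribution-specific bounds of a similar kind for the unconditional mean.

### 3.4 The critical moment

The threshold is the same under the joint smoothness assumed in [8].

**Theorem 3.3.** *Fix $\delta$, the margins and $\phi$. For $\mathcal D=\mathcal C$ and for $\mathcal D=\mathcal C^*$,*
$$R_n(\phi,\mathcal D)=O(n^{-r})\quad\Longleftrightarrow\quad E|\phi(Y)|^p<\infty.$$

**Proof.** Sufficiency follows from Theorem 3.2 and (6). For necessity it is enough to treat $\mathcal C^*$. We keep the notation of the preceding proof, with the sign now chosen so that $\int q_+^p=\infty$.

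Fix a nonzero simple function $\tau_0$ with $0\le\tau_0\le q_+$. Take $\tau=\varepsilon^{1/p}\tau_0/\|\tau_0\|_p$, which is at most one for large $n$. Then
$$\int\tau^p=\varepsilon,\qquad\int q\,\tau^{p-1}\ge\varepsilon^r\|\tau_0\|_p.$$
The function $\psi$ is now a finite sum $\sum_jb_j^\beta\,\zeta((u-u_0)/b_j)\,f_j(v)$. Each $b_j$ is a fixed multiple of $\varepsilon^{1/(2\beta+d)}$, and the bounded functions $f_j$ do not depend on $n$.

Convolve $\psi$ in $v$, on the circle $\mathbb R/\mathbb Z$, with a fixed smooth probability density. This preserves the zero integrals and the first two bounds in (9). Since $q$ is integrable, a sufficiently concentrated density leaves
$$\int q(v)\psi(u_0,v)\,dv\ge\tfrac12\varepsilon^r\|\tau_0\|_p.$$

After convolution, all derivatives of $\psi$ of order at most $\ell+1$ tend uniformly to zero, except those of order $\ell+1$ in $u$ alone. Thus the joint Hölder norm of $\psi$ is at most $\sup_v\|\psi(\cdot,v)\|_{C^\beta}+o(1)$. Consequently $1+\kappa\psi\in\mathcal C^*$ for large $n$, with $\kappa$ independent of $\tau_0$. By (8),
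$$\liminf_n\varepsilon^{-r}R_n(\phi,\mathcal C^*)\ge\kappa\|\tau_0\|_p/4,$$
and $\|\tau_0\|_p$ can be made arbitrarily large. ∎

**Remark 3.** Suppose that $P(|\phi(Y)|>t)\asymp t^{-\alpha}$ with $\alpha>1$, and fix $\delta$. Solving (5) shows that $R_n(\phi,\mathcal C)$ has order
$$n^{-r}\ \ (\alpha>p),\qquad n^{-r}(\ln n)^{1/p}\ \ (\alpha=p),\qquad n^{-(1-1/\alpha)}\ \ (\alpha<p).$$

## 4. Comparison with other estimators

In this section $\delta$ and $s\in(1,2]$ are fixed, constants may depend on them, and $n\to\infty$. The integer $k$ is a large constant. We fix a nonzero $C^\infty$ function $\chi$ supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$.

### 4.1 Presentation of the competitors

**Plug-in estimators.** Let $\hat P$ be any finite signed measure computed from the sample, for example $\hat f(y|x)\,dy$. It may depend on $F$, $G$ and $s$, but not on $\phi$. Let $R_n^{\rm pl}(s,\mathcal D)$ be the infimum of the $R$ for which some $\hat P$ satisfies
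$$P_c\Big(\Big|\int\phi\,d\hat P-m_\phi\Big|>R\|\phi\|_s\Big)\le\delta$$
for every $c\in\mathcal D$ and every bounded Borel $\phi$. The exceptional event may depend on $\phi$. By (7), the estimator (4) meets the same requirement with $R=Cn^{-\min(r,\theta)}$.

**Rank-weighted means.** These are estimators $\sum_i\omega_iY_i$ of $E(Y|X=x)$ whose weights depend only on the $X_i$ and on the ranks of the $Y_i$. An example is the mean of the quantile-copula estimator with $\hat g(y)\,dy$ replaced by the empirical law, for any rank-based estimator of $c$. Let $R_n^{\rm rk}(\mathcal D)$ be the infimum of the $R$ for which one such estimator errs by more than $R\|Y\|_p$ with probability at most $\delta$, for all $c\in\mathcal D$ and all continuous $G$ with a finite $p$-th moment.

**Local estimators.** These use all the $X_i$, but only those $Y_i$ with $|U_i-u_0|\le H$. Local Huber estimators and local medians of means are examples.

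### 4.2 The cost of estimating the density first

**Theorem 4.1.** *We have*
$$R_n^{\rm pl}(s,\mathcal C)\asymp n^{-\beta\theta/(\beta+d\theta)}$$
*and, if $\beta\ge\theta$,*
$$R_n^{\rm pl}(s,\mathcal C^*)\asymp n^{-\beta/(2\beta+d+1-2\theta)}.$$
*Both rates equal $n^{-r}$ for $s=2$ and are polynomially slower for every $s<2$.*

**Proof.** For $\mathcal C$, take $h=n^{-\theta/(\beta+d\theta)}$ and $N=\lceil nh^d\rceil$. For $\mathcal C^*$, take $h=n^{-1/(2\beta+d+1-2\theta)}$ and $N=\lceil1/h\rceil$. In both cases the claimed rate is $h^\beta$, we have $N\to\infty$, and
$$h^\beta\sqrt{nh^d/N}\asymp N^{-\theta},\qquad h^\beta\le CN^{-\theta}.\tag{10}$$

*Lower bounds.* For $1\le j\le N$, put
$$\psi_j(u,v)=\kappa h^\beta\zeta\Big(\frac{u-u_0}h\Big)\chi(Nv-j+1),\qquad\chi_j(v)=N^{1/s}\chi(Nv-j+1).$$
For small $\kappa$, all the densities $c_\sigma=1+\sum_j\sigma_j\psi_j$, $\sigma\in\{-1,1\}^N$, belong to the class considered.

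For $z\in\mathbb R^N$, the function $\phi=\sum_jz_j\,\chi_j\circ G$ satisfies $\|\phi\|_s\le\|z\|_{\ell^s}$, and
$$m_\phi(c_\sigma)=\Delta\langle z,\sigma\rangle,\qquad\Delta=\kappa h^\beta N^{-\theta}\int\chi^2.$$
Apply Lemma 5.4 to $\hat t_j=\int\chi_j\circ G\,d\hat P$. By (10) we may take $\gamma=CN^{-\theta}$. We obtain $R\ge\kappa\Delta N^\theta\asymp h^\beta$.

*Upper bounds.* For $\mathcal C$, take
$$\int\phi\,d\hat P=\frac1{n\hat w}\sum_iK_h(U_i-u_0)\,\phi(Y_i).$$
The error in $\hat w$ is $O(n^{-r})=O(h^\beta)$ with probability at least $1-\delta/2$. The average has bias at most $Ch^\beta\|\phi\|_1$ for $w_0m_\phi$. The von Bahr–Esseen inequality states that $E|\sum A_i|^s\le2\sum E|A_i|^s$ for independent centred $A_i$. It bounds the $L^s$ norm of the fluctuation by $C(nh^d)^{-\theta}\|\phi\|_s\le Ch^\beta\|\phi\|_s$.

For $\mathcal C^*$, replace $\phi(Y_i)$ by $(\Pi q)(V_i)$. Here $q=\phi\circ G^{-1}$, and $\Pi$ is the orthogonal projection onto piecewise polynomials of degree at most $\ell$ on $N$ equal cells. By scaling on each cell,
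$$\|\Pi q\|_1\le C\|q\|_1,\qquad\|\Pi q\|_2\le CN^{1/2-\theta}\|q\|_s,\qquad\|\Pi c(u_0,\cdot)-c(u_0,\cdot)\|_\infty\le CN^{-\beta}.$$
Since $\Pi$ is self-adjoint, the bias is still at most $Ch^\beta\|\phi\|_1$. The standard deviation is at most $C(nh^d)^{-1/2}N^{1/2-\theta}\|\phi\|_s$, which is $O(h^\beta\|\phi\|_s)$ by (10). Markov's inequality concludes in both cases. ∎

**Remark 4.** For unconditional means, the empirical measure attains the optimal rate $n^{-\theta}$ for every $\phi$ and every $s$. Theorem 4.1 shows that it has no conditional analogue. Bickel and Ritov [2] proved that a rate-optimal density estimator cannot also be optimal for very large families of functionals. Here $\hat P$ is not required to estimate the density well, and the obstruction is linearity in $\phi$ alone. The estimator (4) avoids it because its bandwidths depend on $\phi$.

### 4.3 The cost of using only the ranks of the responses

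For the single functional $\phi(y)=y$, the ranks show which responses are large. This removes the polynomial loss but leaves a logarithmic one.

**Theorem 4.2.** *For $\mathcal D=\mathcal C$ and for $\mathcal D=\mathcal C^*$,*
$$R_n^{\rm rk}(\mathcal D)\asymp n^{-r}(\ln n)^{r(1-2r)}.$$

**Proof.** *Lower bound.* Let $N=\lfloor\log_2n/(2\beta+d+1)\rfloor$. For $1\le j\le N$, define $b_j$ by $n2^{-j}b_j^{2\beta+d}=N^{-2r}$, and put
$$\psi_j(u,v)=\kappa b_j^\beta\zeta\Big(\frac{u-u_0}{b_j}\Big)\chi(2^jv-1),\qquad\chi_j(v)=2^{j/p}\chi(2^jv-1).$$
The supports are disjoint, and $b_j\le n^{-1/(2\beta+d+1)}\le2^{-j}$. Hence $c_\sigma=1+\sum\sigma_j\psi_j\in\mathcal C^*$ for small $\kappa$. Moreover,
$$\int\chi_j(v)\,c_\sigma(u_0,v)\,dv=\Delta\sigma_j,\qquad\Delta=\kappa\,n^{-r}N^{-2r^2}\int\chi^2.$$

For $z\ne0$, write $f=\sum z_j\chi_j$ as $q_1-q_2$, where
$$q_1(v)=v\|z\|_{\ell^p}-\int_v^1(f')_+,\qquad q_2(v)=v\|z\|_{\ell^p}-\int_v^1(f')_-.$$
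For $v\in[2^{-j},2^{1-j}]$ we have $\int_v^1|f'|\le C\sum_{i\le\min(j,N)}2^{i/p}|z_i|$. Young's convolution inequality on $\mathbb Z$ then gives $\|q_1\|_p+\|q_2\|_p\le C\|z\|_{\ell^p}$.

Both $q_1$ and $q_2$ are strictly increasing. They are therefore quantile functions of continuous margins, and they produce the same weights $\omega_i$. Suppose that the estimator achieves the level $R$, and subtract its errors under these two margins. The vector $\hat t_j=\sum_i\omega_i\chi_j(V_i)$ then satisfies the hypothesis of Lemma 5.4 with $s=p$, with $CR$ in place of $R$, and with probability $2\delta\le1/5$. We may take $\gamma=CN^{-r}$. Therefore
$$R\ge\kappa\Delta N^r\asymp n^{-r}N^{r(1-2r)}.$$

*Upper bound.* Let $j_i$ be the rank of $Y_i$ counted from the nearer end of the sample, and let $\lambda=(\ln n)^{2r}$. In (4), use the bandwidths
$$h_i=\max\big\{a,\ \tfrac\eta2(\lambda j_i)^{-1/(2\beta+d)}\big\}.$$
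The result is a rank-weighted mean. By Hölder's inequality,
$$\frac1n\sum|Z_i|h_i^\beta\le S\Big(\frac1n\sum h_i^{2\beta+d}\Big)^r\le CS\Big(\frac{\ln n}{n\lambda}\Big)^r.$$
We also have $|Z_i|^p\le S^pn/j_i$ and $(2-p)/p=1-2r=d/(2\beta+d)$. Therefore
$$\frac1{n^2}\sum Z_i^2h_i^{-d}\le CS^2n^{-2r}\lambda^{1-2r}.$$
The first bound and the square root of the second both have order $Sn^{-r}(\ln n)^{r(1-2r)}$. Now repeat the proof of Theorem 3.1, using the last assertion of Lemma 5.2. Lemma 5.3 and (7) give $S\le C\|Y\|_p$ and bound the remaining terms by $Cn^{-r}\|Y\|_p$. ∎

For $d=1$, $\beta=2$ and $5/3$ moments, the best possible orders are as follows.

| Method | Order of the error |
|---|---|
| Plug-in, copula smooth in $u$ | $n^{-1/3}$ |
| Plug-in, copula smooth in $(u,v)$ | $n^{-5/13}$ |
| Rank-weighted mean, for $\phi(y)=y$ | $n^{-2/5}(\ln n)^{2/25}$ |
| Estimator (4) | $n^{-2/5}$ |

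### 4.4 The cost of staying local

**Proposition 4.3.** *Let $n^{-1/d}\le H\le\eta$. There is a function $\phi$ with $\|\phi\|_s\le1$ such that every local estimator with radius $H$ errs by at least $\kappa(nH^d)^{-\theta}$, with probability greater than $\delta$, for some $c\in\mathcal C$.*

**Proof.** Put $b=1/(nH^d)$ and $\phi=b^{-1/s}\chi(G/b)$. Compare independence with
$$c(u,v)=1+\kappa\,\zeta\big((u-u_0)/\eta\big)\,\chi(v/b).$$
In both cases $U$ is uniform. The Kullback divergence between the retained data is thus at most $n\kappa^2(2H)^db=2^d\kappa^2$. The two targets differ by $\kappa b^\theta\int\chi^2$. The argument for (8) applies. ∎

At $s=p$, the rate $n^{-r}$ therefore requires responses from a neighbourhood of $x$ that does not shrink.

Now replace $\eta$ by $H$ in the last display, and choose $H$ so that $H^\beta=b^\theta$. The copula density is bounded, the regression function is $\beta$-smooth in $u$, and the divergence between the full samples is at most $2^d\kappa^2$. So smoothness of the regression function alone cannot beat (1), even with a bounded copula density.

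## Discussion

A smooth copula makes the probability of each tail layer of $Y$ vary smoothly with the covariates, relative to its own size. Rare responses can then be pooled over wide windows, which lowers the critical moment from $2$ to $p$. The right amount of pooling depends on the functional, so a conditional density estimate cannot settle it in advance.

Our estimator takes $\beta$ as known, and we have not sought sharp constants or limit laws. For $\mathcal C^*$, we have not determined the exact order of the minimax error when $E|\phi(Y)|^p=\infty$.

## 5. Appendix: auxiliary results

We use Bernstein's inequality in the following form. A sum of independent centred variables, each bounded by $b$ and with total variance $v$, exceeds $\sqrt{2vt}+bt$ in absolute value with probability at most $2e^{-t}$. In Lemmas 5.1 to 5.3, $c\in\mathcal C$ and $\varepsilon=k/n\le\varepsilon_0$.

### 5.1 Approximation of the ranks

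**Lemma 5.1.** *With probability at least $1-13de^{-k}$, for all $i$,*
$$|D_i-(U_i-u_0)|\le C\varepsilon^r\max(a,|U_i-u_0|).$$

**Proof.** Almost surely, each coordinate of $D_i$ is the increment between $u_0$ and $U_i$ of the corresponding uniform empirical distribution function. Fix a coordinate, a side of $u_0$, and an integer $j\ge0$. Let $J$ be the interval of length $2^ja$ starting at $u_0$ on that side, intersected with $[0,1]$. Let $\nu$ be the number of points in $J$, and put $t=k+j\le2^jk$.

Outside an event of probability $2e^{-t}$, we have $|\nu-n|J||\le\sqrt{2n|J|t}+t$. Given $\nu$, the points in $J$ are uniform. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside another event of probability $2e^{-t}$, the count in every initial subinterval $J'$ differs from $\nu|J'|/|J|$ by at most $\sqrt{\nu t/2}$.

The empirical measure of $J'$ therefore differs from $|J'|$ by at most
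$$C\big(\sqrt{|J|t/n}+t/n\big)\le C2^j(\sqrt{a\varepsilon}+\varepsilon)\le C2^ja\,\varepsilon^r,$$
since $\varepsilon/a\le\varepsilon/a^d\le C\varepsilon^{2r}$. For each $i$, use the smallest $j$ with $2^ja\ge|U_i-u_0|$. The exceptional probabilities add up to $8d\sum_je^{-k-j}\le13de^{-k}$. ∎

### 5.2 Kernel sums with response-dependent bandwidths

**Lemma 5.2.** *Let $z_i\in\mathbb R$ and $h_i\in[a,\eta/2]$ be functions of $(Y_1,\dots,Y_n)$, and put*
$$Q=\frac1n\sum_i|z_i|h_i^\beta+\Big(\frac\varepsilon n\sum_iz_i^2h_i^{-d}\Big)^{1/2}+\varepsilon\max_i|z_i|h_i^{-d}.$$
*With probability at least $1-17de^{-k}$,*
$$\Big|\frac1n\sum_iz_i\{K_{h_i}(D_i)-c(u_0,V_i)\}\Big|\le CQ.$$
*If $C$ may depend on $k$, the last term of $Q$ can be omitted.*

**Proof.** Condition on the responses. The variables $K_{h_i}(U_i-u_0)$ are independent. By Taylor's formula their means are $c(u_0,V_i)+O(h_i^\beta)$. Their variances and absolute values are $O(h_i^{-d})$. Bernstein's inequality with $t=k$ gives the claim with $U_i-u_0$ in place of $D_i$.

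The variables $H_i=h_i^{-d}1\{|U_i-u_0|\le2h_i\}$ have bounded means and obey the same bounds on variance and size. Outside an event of probability $2e^{-k}$,
$$\frac1n\sum|z_i|H_i\le C\Big(\frac1n\sum|z_i|+Q\Big).$$

Choose $\varepsilon_0$ so that $C\varepsilon^r\le1/2$ in Lemma 5.1. On the event of that lemma,
$$|K_{h_i}(D_i)-K_{h_i}(U_i-u_0)|\le C\varepsilon^rH_i.$$
Indeed, both kernels vanish when $|U_i-u_0|>2h_i$, and otherwise the Lipschitz bound applies. Since $\varepsilon^r\le Ch_i^\beta$, the total effect of the ranks is at most $CQ$.

For the last assertion, replace both uses of Bernstein's inequality by Chebyshev's. ∎

### 5.3 The contribution of the responses

**Lemma 5.3.** *Let $M=n^{-1}\sum_iZ_ic(u_0,V_i)$. With probability at least $1-5e^{-k}$,*
$$S\varepsilon^r\le C\rho(\varepsilon)\qquad\text{and}\qquad|\hat\mu+M/w_0-m_\phi|\le C\rho(\varepsilon).$$

**Proof.** By translation we may take $\mu=0$. Let $B_i$ be the projection of $\xi_i$ onto $[-T,T]$. By (5),
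$$E|B_1|^p\le\varepsilon T^p,\qquad EB_1^2\le\varepsilon T^2,\qquad E|\xi_1-B_1|\le\varepsilon T.\tag{11}$$
The variables $|B_i/T|^p$ lie in $[0,1]$ and have total mean at most $k$. By Chernoff's bound, their sum is less than $4k$ outside an event of probability $e^{(e-1)k-4k}\le e^{-k}$.

In that case, fewer than $4k$ of the $\xi_i$ lie outside $[-T,T]$. Hence $\xi_{(4k)}$, $\hat\mu$ and $\xi_{(n+1-4k)}$ all lie in this interval. It follows that $Z_i+\hat\mu$ differs from $B_i$ for at most $8k$ indices, and by at most $2T$.

At least half of the $|B_i|$ are at least $|\hat\mu|$, so $|\hat\mu|^p\le8\varepsilon T^p$. Minkowski's inequality now gives $S\le C\varepsilon^{1/p}T$, which is the first claim.

Put $w_i=c(u_0,V_i)\in[0,L]$. By (2),
$$\begin{aligned}w_0\hat\mu+M-w_0m_\phi={}&\frac1n\sum(Z_i+\hat\mu-B_i)w_i+\Big(\frac1n\sum B_iw_i-EB_1w_1\Big)\\&+E(B_1-\xi_1)w_1+\hat\mu\Big(w_0-\frac1n\sum w_i\Big).\end{aligned}$$
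In absolute value, the first term is at most $16L\varepsilon T$ and the third is at most $L\varepsilon T$. By Bernstein's inequality and (11), outside an event of probability $4e^{-k}$, the second is at most $C\varepsilon T$ and the fourth is at most $C\varepsilon^{1/p+1/2}T\le C\varepsilon T$. Dividing by $w_0\ge1/L$ finishes the proof. ∎

### 5.4 A lower bound for rules that are linear in the functional

The next lemma is a bias–variance inequality in the spirit of Derumigny and Schmidt-Hieber [5], but it assumes no moments of the estimator. Testing against the unknown signs is related to the argument of [2]. The use of stable multipliers comes from the factorization theory of Nikishin and Maurey [13].

**Lemma 5.4.** *Fix $1<s\le2$, and let $N\to\infty$ and $\gamma\to0$ as $n\to\infty$. Let $\psi_1,\dots,\psi_N$ be functions on $[0,1]^{d+1}$ with disjoint supports and zero integrals, such that*
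$$\|\psi_j\|_\infty+\sqrt n\,\|\psi_j\|_2\le\gamma.$$
*Let $P_\sigma$ be the law of an $n$-sample from $1+\sum\sigma_j\psi_j$. Suppose that $\Delta>0$ and that a statistic $\hat t\in\mathbb R^N$ satisfies*
$$P_\sigma\big(|\langle z,\hat t-\Delta\sigma\rangle|>R\|z\|_{\ell^s}\big)\le1/5$$
*for all $z\in\mathbb R^N$ and all $\sigma\in\{-1,1\}^N$. Then, for large $n$,*
$$R\ge\kappa\,\Delta\min(N^\theta,1/\gamma),$$
*where $\kappa$ depends only on $s$.*

**Proof.** Draw $\sigma$ uniformly and put $e=\hat t-\Delta\sigma$. Let $\alpha=(1+s)/2$, with conjugate exponent $\alpha'>2$.

*The size of the error vector.* Draw $z$ independently, with independent standard symmetric $\alpha$-stable coordinates. Given $e\neq0$, the ratio $\langle z,e\rangle/\|e\|_{\ell^\alpha}$ is standard $\alpha$-stable. Also $\|z\|_{\ell^s}=O_P(N^{1/\alpha})$, because $|z_1|^s$ has tail index $\alpha/s<1$.

Thus, outside an event of probability $1/20$, the ratio is bounded away from zero and $\|z\|_{\ell^s}\le CN^{1/\alpha}$. The same argument applies to Gaussian $z$, with $\|e\|_{\ell^2}$ in the ratio and $\|z\|_{\ell^s}=O_P(N^{1/s})$. By the hypothesis, each of the bounds
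$$\|e\|_{\ell^\alpha}\le CRN^{1/\alpha},\qquad\|e\|_{\ell^2}\le CRN^{1/s}\tag{12}$$
fails with probability at most $1/4$.

*The correlation with the signs.* Taking $z=\sigma$ shows that, outside an event of probability $1/5$,
$$\langle\sigma,\hat t\rangle\ge N\Delta-RN^{1/s}.\tag{13}$$

*The information in the sample.* Since the supports are disjoint, the likelihood factorizes over $j$. Given the sample, the $\sigma_j$ are independent with means
$$\pi_j=\tanh\Lambda_j,\qquad\Lambda_j=\sum_i\operatorname{artanh}\psi_j(U_i,V_i).$$
Under every $P_\sigma$, the summands of $\Lambda_j$ are bounded by $2\gamma$, and their total variance is at most $C\gamma^2$. Since $\int\psi_j=0$, we also have $|E_\sigma\Lambda_j|\le Cn\int\psi_j^2\le C\gamma^2$. Integrating Bernstein's inequality gives $E|\pi_j|^{\alpha'}\le C\gamma^{\alpha'}$.

By Markov's inequality, and by Chebyshev's inequality given the sample, each of the bounds
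$$\|\pi\|_{\ell^{\alpha'}}\le C\gamma N^{1/\alpha'},\qquad|\langle\sigma-\pi,\hat t\rangle|\le4\|\hat t\|_{\ell^2}\tag{14}$$
fails with probability at most $1/16$.

*Conclusion.* The five failure probabilities add up to less than one, so (12), (13) and (14) hold together for some outcome. For that outcome, Hölder's inequality gives
$$N\Delta-RN^{1/s}\le\|\pi\|_{\ell^{\alpha'}}\|\hat t\|_{\ell^\alpha}+4\|\hat t\|_{\ell^2}\le C\gamma N(R+\Delta)+CRN^{1/s}+4\Delta\sqrt N.$$
Dividing by $N$, we obtain $(1-o(1))\Delta\le CR(\gamma+N^{-\theta})$. ∎

## References

[1] I. S. Abramson. On bandwidth variation in kernel estimates: a square root law. *Ann. Statist.* 10, 1982.

[2] P. J. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31, 2003.

[3] L. D. Brown, T. T. Cai and H. H. Zhou. Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* 36, 2008.

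[4] T. Dang, J. C. H. Lee, M. Song and P. Valiant. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. *NeurIPS*, 2023.

[5] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51, 2023.

[6] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2016.

[7] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.* 19, 1991.

[8] O. P. Faugeras. A quantile-copula approach to conditional density estimation. arXiv:0709.3192, 2007.

[9] Q. Han and J. A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47, 2019.

[10] Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

[11] G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49, 2021.

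[12] T. Ma, K. A. Verchand and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

[13] B. Maurey. *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*. Astérisque 11, 1974.

[14] H. Noh, A. El Ghouch and T. Bouezmarni. Copula-based regression estimation and inference. *J. Amer. Statist. Assoc.* 108, 2013.

[15] L. Peng and Q. Yao. Nonparametric regression under dependent errors with infinite variance. *Ann. Inst. Statist. Math.* 56, 2004.

[16] H. E. Rushmeier and G. J. Ward. Energy preserving non-linear filters. *Proc. SIGGRAPH*, 1994.

[17] J. Schmidt-Hieber and P. Zamolodtchikov. Generative modelling via quantile regression. arXiv:2409.04231, 2024.

[18] C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1980.

[19] W. Stute. Asymptotic normality of nearest neighbor regression function estimates. *Ann. Statist.* 12, 1984.

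[20] Q. Sun, W.-X. Zhou and J. Fan. Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115, 2020.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] B. Zhao and Y. Yang. Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399, 2023.
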